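\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\p}{\mathbf p}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\title{Replicable Uniformity Testing by Capping Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformity tester is $\rho$-replicable if, for every input distribution on $[n]$, two runs with the same random seed and independent samples agree with probability at least $1-\rho$. Liu and Ye [NeurIPS '24] proved that $\tilde O(\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})$ samples suffice to test uniformity replicably at distance $\eps$.

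We give an elementary proof of about one page, which also removes all logarithmic factors. The tester counts collisions between two samples after capping each frequency at about twice its expected value under the uniform distribution. Its analysis is a single computation of a mean and a variance, valid for all values of the parameters.

Separately, we give a short proof of the matching lower bound, again without logarithms. The sample complexity is thus determined up to a constant factor for $\rho$ bounded away from $1/2$.
\end{abstract}

\section{Introduction}

In uniformity testing we see samples from a distribution $\p$ on $[n]$. We must accept if $\p$ is the uniform distribution $U_n$, and reject if $\p$ is $\eps$-far from $U_n$ in total variation (TV) distance. This takes $\Theta(\sqrt n/\eps^2)$ samples \cite{GR11,Pan08,VV17}. Nothing is required for the remaining distributions, so on these two correct executions of a tester may often disagree. Replicability, introduced by Impagliazzo, Lei, Pitassi and Sorrell, excludes such behavior.

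\begin{definition}[Replicability \cite{ILPS22}]
An algorithm $\A$ with random seed $r$ is $\rho$-replicable if $\Pr[\A(T;r)\neq\A(T';r)]\le\rho$ whenever $T$ and $T'$ are independent sequences of i.i.d.\ samples from one and the same distribution.
\end{definition}

\begin{definition}[Replicable Uniformity Testing \cite{LY24}]
An algorithm solves $(n,\eps,\rho)$-replicable uniformity testing if it is $\rho$-replicable, accepts $U_n$ with probability at least $1-\rho$, and rejects each $\p$ with $\dtv(\p,U_n)\ge\eps$ with probability at least $1-\rho$. It is \emph{symmetric} if, for each fixed seed, relabeling the domain does not change its output.
\end{definition}

The generic way to make a tester replicable multiplies its sample complexity by about $\rho^{-2}$. The main theorem of Liu and Ye \cite[Theorem 1.3]{LY24} is that the term $\sqrt n/\eps^2$ need only grow by about $\rho^{-1}$. Their tester uses
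\begin{equation}\label{eq:LY}
O\left(\frac{\sqrt n}{\eps^2\rho}\sqrt{\log\frac n\rho}\,\log\frac1\rho+\frac{1}{\eps^2\rho^2}\log\frac1\rho\right)
\end{equation}
samples. The purpose of this paper is to give a simpler proof of this theorem.

\subsection{Relationship with Earlier Proofs}

The tester of \cite{LY24} is based on the empirical TV distance. Its analysis imports a three-regime expectation bound from \cite{DGPP18} and proves concentration in each regime. In the sublinear regime it splits the domain into heavy and light elements, uses a variant of Kleitman's correlation inequality, and treats large and small variance separately. A median of repetitions then lowers the failure probability. Our proof uses none of these steps.

We know of no other proof of \eqref{eq:LY}. Aamand, Aliakbarpour, Chen, Narayanan and Silwal \cite{AACNS25} give a general method for turning mean and variance bounds into replicable testers, but their worst-case bound for uniformity has an extra term $\sqrt n\,\eps^{-1}\rho^{-2}$. The replicable closeness testers of \cite{AACNS25,DGKLY25} have an extra term $n^{2/3}\eps^{-4/3}\rho^{-2/3}$.

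Liu and Ye also proved a lower bound for symmetric testers that matches \eqref{eq:LY} up to logarithms. It was extended to all testers in \cite{AACNS25,DGKLY25}, and \cite{AACNS25} removed its logarithmic loss when $n\ge\eps^{-6}\rho^{-2}$.

\subsection{Our Results}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $n\ge1$ and $\eps,\rho\in(0,1/2)$. Algorithm~\ref{alg:tester} is symmetric and solves $(n,\eps,\rho)$-replicable uniformity testing with
$O\big(\frac{\sqrt n}{\eps^2\rho}+\frac1{\eps^2\rho^2}\big)$ samples in the worst case.
\end{theorem}

This implies \eqref{eq:LY}, and Section~\ref{sec:upper} contains the whole proof. The rest of the paper consists of two supplements on which that proof does not depend. Appendix~\ref{app:tv} shows that the particular tester of \cite{LY24} also achieves the bound of Theorem~\ref{thm:upper}. Section~\ref{sec:lower} shows that the bound is optimal.

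\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\ge2$ and $\eps,\rho\in(0,1/2)$. If an algorithm, symmetric or not, solves $(n,\eps,\rho)$-replicable uniformity testing with $m$ samples, then
\[
m\ge\frac{(1-2\rho)^6}{1100}\left(\frac{\sqrt n}{\eps^2\rho}+\frac1{\eps^2\rho^2}\right).
\]
\end{theorem}

Some loss as $\rho\to1/2$ is unavoidable.\footnote{Two samples suffice for $\rho=\frac12-\frac{\eps^2}{2n}$: draw $r\sim\Unif(0,1)$ and accept if $r<\frac12+\frac14\big(\frac{1+2\eps^2}{n}-\ind{T_1=T_2}\big)$.}

\subsection{Limitations, Discussion, and Future Work}

We have not optimized constants. Our bounds concern the worst-case number of samples; the expected number can be smaller \cite{AACNS25}. For replicable Gaussian mean testing, the bounds of \cite{AACNS25} differ by a term analogous to $\sqrt n\,\eps^{-1}\rho^{-2}$. It would be interesting to know whether a form of capping removes that term too.

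\subsection{Technical Overview}

\paragraph{Capped Collision Statistic.}
As in \cite{ILPS22,LY24,AACNS25}, we compare a statistic with a random threshold. As in \cite{LY24,AACNS25}, we can afford a larger variance when the mean is large. Liu and Ye observed that this plan fails for collision and $\chi^2$ statistics, because one heavy element can make the variance too large. This is why they turned to the TV statistic.

We keep a quadratic statistic and cap the frequencies instead. The TV distance from $U_n$ is the total mass missing from the elements with $\p_i<1/n$. A cap at twice the average frequency preserves at least half of the signal from each such element. Meanwhile, the variance of a capped Poisson count is at most its mean, and so at most the cap, however heavy the element is. These two facts are all we need.

Poissonization, and multiplying two independent estimates to estimate a square, are standard. Limiting the effect of large counts also has precedents in high-confidence testing, such as the Huber statistic of Gupta and Price \cite{GP22} and the piecewise linear scores of Zhang \cite{Zha26}.

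\paragraph{Sample Complexity Lower Bound.}
The outline is that of \cite{ILPS22,LY24}. Along a path of Paninski instances \cite{Pan08}, the acceptance probability for a typical seed must fall from near $1$ to near $0$, and replicability forces it to fall quickly. We bound its derivative by Fisher information, which replaces the three-regime mutual information calculation of \cite{LY24}. The reduction to symmetric testers is due to \cite{AACNS25}.

\section{Preliminaries}

We write $x_+=\max(x,0)$, so that $\dtv(\p,U_n)=\frac12\sum_i|\p_i-1/n|=\sum_i(1/n-\p_i)_+$. If we draw $N\sim\Poi(m)$ samples from $\p$, the frequencies of the elements are independent, and that of $i$ has law $\Poi(m\p_i)$. For $X\sim\Poi(x)$ and bounded $f$, termwise differentiation gives
\begin{equation}\label{eq:derivative}
\frac{d}{dx}\E[f(X)]=\E[f(X+1)-f(X)].
\end{equation}

\section{Replicable Uniformity Testing Algorithm}\label{sec:upper}

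\paragraph{Algorithm Overview.}
The tester forms two independent vectors of capped frequencies and centers them at their mean under $U_n$. It then compares their inner product with a random threshold.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\textsc{CappedCollisionTester}(\p,\eps,\rho)$}\label{alg:tester}
Set $m=\big\lceil\frac{24\sqrt n}{\eps^2\rho}+\frac{400}{\eps^2\rho^2}\big\rceil$, \ $\lambda=\frac mn$, \ $k=\lceil2\lambda\rceil$, \ $b=\E[\min(\Poi(\lambda),k)]$, \ $R=\frac{\eps^2m^2}{4n}$.\;
Draw the seed: independent $N,N'\sim\Poi(m)$ and $r\sim\Unif(0,R)$.\;
If $\max(N,N')>2m$, \textsc{reject} and stop.\label{line:stop}\;
Take two batches of $N$ and $N'$ samples. Let $X_i$ and $X_i'$ be the frequencies of $i$ in them.\;
Compute $Z=\sum_{i=1}^n\big(\min(X_i,k)-b\big)\big(\min(X_i',k)-b\big)$.\;
\textsc{Accept} if $Z<r$, and \textsc{reject} otherwise.\;
\end{algorithm}

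The analysis uses one lemma about the cap and one about the threshold.

\begin{lemma}[Capped Poisson Counts]\label{lem:cap}
Let $X\sim\Poi(x)$, and let $g(x)$ and $v(x)$ be the mean and variance of $Y=\min(X,k)$. Then $g'(x)\ge1/2$ for $x\le k/2$, and $v(x)\le g(x)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:derivative} and Markov's inequality, $g'=\Pr[X<k]\ge1-x/k$. By \eqref{eq:derivative} again,
\[
v'=\E\big[(2Y+1)\ind{X<k}\big]-2gg'=g'+2\,\mathrm{Cov}\big(Y,\ind{X<k}\big)\le g',
\]
since the covariance equals $(g-k)\Pr[X\ge k]\le0$. Finally, $v(0)=g(0)=0$.
\end{proof}

\begin{lemma}[Random Threshold]\label{lem:threshold}
Let $R>0$, let $\mu$ be a real number, and let $Z$ be a random variable independent of $r\sim\Unif(0,R)$. Then
\[
\Pr\big[\ind{Z<r}\ne\ind{\mu<r}\big]\le\frac{\E|Z-\mu|}{\max(R,\mu)}.
\]
\end{lemma}

\begin{proof}
Condition on $Z=z$. The indicators differ only if $r$ lies between $z$ and $\mu$, which has probability at most $|z-\mu|/R$. If $\mu>R$, they differ with probability $\Pr[r>z]\le\Pr[\Unif(0,\mu)>z]\le|z-\mu|/\mu$.
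\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm is symmetric and takes at most $4m$ samples. By Chebyshev's inequality, line~\ref{line:stop} stops it with probability at most $2/m\le\rho/6$. We analyze it without that line and add this error at the end.

Fix any $\p$. The $2n$ frequencies are independent. Both factors in the $i$-th term of $Z$ have mean $a_i=g(m\p_i)-g(\lambda)$ and variance $v_i=v(m\p_i)$. Hence
\[
\mu:=\E[Z]=\sum_ia_i^2,\qquad\Var(Z)=\sum_i\big(v_i^2+2v_ia_i^2\big).
\]

\emph{Mean.} If $\p=U_n$, then $\mu=0$. In general, $g'\ge1/2$ on $[0,\lambda]$ by Lemma~\ref{lem:cap}, so $|a_i|\ge\frac12(\lambda-m\p_i)_+$. Summing gives $\sum_i|a_i|\ge\frac m2\dtv(\p,U_n)$. If $\dtv(\p,U_n)\ge\eps$, Cauchy--Schwarz therefore gives $\mu\ge(\eps m/2)^2/n=R$.

\emph{Variance.} By Lemma~\ref{lem:cap}, $v_i\le g(m\p_i)=b+a_i$. This gives both $v_i\le\lambda+|a_i|$ and $v_i\le k\le2\lambda+1$, so
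\[
\Var(Z)\le\sum_i\big(2\lambda^2+2a_i^2+2(2\lambda+1)a_i^2\big)=2n\lambda^2+4(\lambda+1)\mu.
\]
Using $\eps<1/2$ and the choice of $m$, we get
\[
\frac{\Var(Z)}{\max(R,\mu)^2}\le\frac{2n\lambda^2}{R^2}+\frac4R+\frac{4\lambda}R
\le\frac{36n}{\eps^4m^2}+\frac{16}{\eps^2m}
\le\frac{\rho^2}{16}+\frac{\rho^2}{25}\le\frac{\rho^2}9.
\]

\emph{Conclusion.} Define the \emph{ideal answer} to be \textsc{accept} if $\mu<r$ and \textsc{reject} otherwise. By Lemma~\ref{lem:threshold} and $\E|Z-\mu|\le\sqrt{\Var(Z)}$, a run departs from the ideal answer with probability at most $\rho/3+\rho/6=\rho/2$. Since $0<r<R$, the ideal answer is \textsc{accept} for $U_n$ and \textsc{reject} for every $\eps$-far $\p$. This proves correctness. Two runs with the same seed have the same ideal answer, so by a union bound they disagree with probability at most $\rho$.
\end{proof}

\section{Lower Bound for Replicable Uniformity Testing}\label{sec:lower}

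Let $h=\lfloor n/2\rfloor\ge n/3$ and $\xi\in[0,1]$. Put $w=0$ if $n$ is even and $w=(1-\xi^2)/n$ if $n$ is odd. For $\sigma\in\{\pm1\}^h$, the distribution $\p_\sigma(\xi)$ gives the elements $2j-1$ and $2j$ the masses
\[
(1-w)\frac{1+\sigma_j\xi}{2h}\quad\text{and}\quad(1-w)\frac{1-\sigma_j\xi}{2h}\qquad(j\in[h]),
\]
and gives mass $w$ to the unpaired element, if there is one. Then $\p_\sigma(0)=U_n$.

Let $\xi_*=\min(3\eps,1)$. The distribution $\p_\sigma(\xi_*)$ is $\eps$-far from $U_n$. Indeed, if $\xi_*=3\eps$, then $h$ elements have mass at least $(1+3\eps)/n$, and if $\xi_*=1$, then at least half of the elements have mass $0$. Let $Q_\xi$ be the law of $m$ samples from $\p_\sigma(\xi)$, where $\sigma$ is drawn once, uniformly at random.

\begin{proposition}[Derivative of the Acceptance Probability]\label{prop:derivative}
Let $K=\min(2\sqrt m,\,13\eps m/\sqrt n)$. For every $E\subseteq[n]^m$ and $0<\xi<\xi_*$, we have $\big|\frac d{d\xi}Q_\xi(E)\big|\le K/\sqrt{1-\xi^2}$.
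\end{proposition}

We first deduce the theorem from this proposition.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin by symmetrizing the tester $\A$ as in \cite{AACNS25}. Let $f(T)$ be the probability that $\A$ accepts $\pi(T)$, over its seed and a uniform permutation $\pi$ of $[n]$. The new tester draws $r\sim\Unif(0,1)$ and accepts if $r<f(T)$. It is symmetric and inherits the correctness guarantees. Two runs disagree with probability $\E|f(T)-f(T')|$. This is at most the probability that $\A$, with a common seed and a common $\pi$, disagrees on $\pi(T)$ and $\pi(T')$, which is at most $\rho$.

Fix $r$, and let $a(\xi)$ be the probability that the new tester accepts $\p_\sigma(\xi)$. By symmetry this polynomial in $\xi$ does not depend on $\sigma$, so Proposition~\ref{prop:derivative} applies to it. For $0\le s\le t\le1$ we have $\int_s^t2u(1-u)\,du\ge\int_s^t2(u-s)(t-u)\,du=(t-s)^3/3$. Therefore
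\[
\tfrac13|a(0)-a(\xi_*)|^3\le\int_0^{\xi_*}2a(1-a)\,|a'|\,d\xi\le K\int_0^{\xi_*}\frac{2a(1-a)}{\sqrt{1-\xi^2}}\,d\xi.
\]
Now average over $r$. Correctness gives $\E_r[a(0)-a(\xi_*)]\ge1-2\rho$, and replicability gives $\E_r[2a(1-a)]\le\rho$ for every $\xi$. By Jensen's inequality,
\[
\tfrac13(1-2\rho)^3\le K\rho\arcsin\xi_*\le5K\rho\eps.
\]
The two terms of $K$ yield $900m\ge(1-2\rho)^6\eps^{-2}\rho^{-2}$ and $195m\ge(1-2\rho)^3\sqrt n\,\eps^{-2}\rho^{-1}$. Adding these proves the theorem.
\end{proof}

To prove the proposition, recall that the Fisher information of a smooth family $q_\xi$ of positive distributions on a finite set is $I=\sum_x(\partial_\xi q_\xi(x))^2/q_\xi(x)$. We use three standard facts.
\begin{itemize}
\item For every event $E$, $|\partial_\xi q_\xi(E)|\le\sqrt I$, by Cauchy--Schwarz.
\item The information of a pair $(V,V')$ is that of $V$ plus the expected information of $V'$ given $V$. In particular, information adds over independent variables.
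\item The information of a mixture with fixed weights is at most the average information of its components.
\end{itemize}

\begin{lemma}[Information in One Pair]\label{lem:pair}
Draw a uniform sign $\sigma$, and then $N$ independent signs $s_1,\dots,s_N$ of mean $\sigma\xi$, where $0<\xi<1$. The Fisher information $J_N$ of $(s_1,\dots,s_N)$ satisfies
\[
(1-\xi^2)J_N\le\min\big(N,\,4N(N-1)\xi^2\big).
\]
\end{lemma}

\begin{proof}
For fixed $\sigma$, one sign has information $1/(1-\xi^2)$, which gives the first bound. The second follows from the first if $(N-1)\xi^2\ge1/4$, and $J_0=J_1=0$. So assume $N\ge2$ and $(N-1)\xi^2<1/4$. The density of $s$ with respect to the uniform measure on $\{\pm1\}^N$ is
\[
L(s)=\frac12\prod_t(1+\xi s_t)+\frac12\prod_t(1-\xi s_t)=\sum_{A\subseteq[N],\ |A|\text{ even}}\xi^{|A|}\prod_{t\in A}s_t.
\]
Thus $J_N=\E[(\partial_\xi L)^2/L]$ for uniform $s$. By the AM--GM inequality, $L\ge(1-\xi^2)^{N/2}\ge(1-\xi^2)^{N-1}\ge3/4$. By orthonormality of the monomials, and since $j^2\le2j(j-1)$ for $j\ge2$,
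\[
\E[(\partial_\xi L)^2]\le\sum_{j\ge2}\binom Njj^2\xi^{2j-2}\le2N(N-1)\xi^2(1+\xi^2)^{N-2}\le3N(N-1)\xi^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:derivative}]
First reveal, for each sample, which pair contains it or that it is unpaired. These labels are i.i.d.\ and independent of $\sigma$. Each has information $0$ if $n$ is even, and $\frac{(\partial_\xi w)^2}{w(1-w)}\le\frac{6\xi^2}{n(1-\xi^2)}$ if $n$ is odd.

Let $N_j$ be the number of samples in pair $j$. Given the labels, the pairs are independent, and pair $j$ has information $J_{N_j}$. We have $\sum_jN_j\le m$ and $\E\sum_jN_j(N_j-1)\le m^2/h\le3m^2/n$. By Lemma~\ref{lem:pair} and $\xi\le3\eps$, the information $I$ of $Q_\xi$ satisfies
\[
(1-\xi^2)I\le\frac{6\xi^2m}n+\min\Big(m,\frac{12\xi^2m^2}n\Big)\le\min\Big(4m,\frac{18\xi^2m^2}n\Big)\le K^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AACNS25} A.~Aamand, M.~Aliakbarpour, J.~Y.~Chen, S.~Narayanan, and S.~Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842, 2025.
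\bibitem{Ash65} R.~B.~Ash. \emph{Information Theory}. Interscience, 1965.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DGKLY25} I.~Diakonikolas, J.~Gao, D.~M.~Kane, S.~Liu, and C.~Ye. Replicable distribution testing. arXiv:2507.02814, 2025.
\bibitem{DGPP18} I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price. Sample-optimal identity testing with high probability. In \emph{ICALP}, 2018.
\bibitem{GR11} O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem{GP22} S.~Gupta and E.~Price. Sharp constants in uniformity testing via the Huber statistic. In \emph{COLT}, 2022.
\bibitem{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem{LY24} S.~Liu and C.~Ye. Replicable uniformity testing. In \emph{NeurIPS}, 2024. arXiv:2410.10892.
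\bibitem{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54(10), 2008.
\bibitem{VV17} G.~Valiant and P.~Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 46(1), 2017.
\bibitem{Zha26} X.~Zhang. Tilt and hide: Instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.
\end{thebibliography}

\appendix

\section{Further Discussion: The Total Variation Tester}\label{app:tv}

Liu and Ye state their theorem for a specific tester. For readers interested in that tester, we show here that it needs no logarithmic factors either.

Assume $n\ge2$ (the case $n=1$ is trivial) and $m\ge6$. Let $X_i$ be the frequencies in exactly $m$ samples, and put $\lambda=m/n$ and $\delta=\min(\eps,\lambda^{-1/2})$. Define
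\[
S=\frac12\sum_i\Big|\frac{X_i}m-\frac1n\Big|=\frac1m\sum_i(\lambda-X_i)_+,\qquad
\Delta=\E_\p[S]-\E_{U_n}[S],\qquad
R=C\eps\delta\min(\lambda^2,\sqrt\lambda).
\]
Here $C>0$ is any absolute constant such that $\Delta\ge R$ for all $\eps$-far $\p$. Its existence is due to \cite{DGPP18}, and we reprove it below. The tester takes the median $S_{\rm med}$ of $m_0$ independent copies of $S$, and accepts if $S_{\rm med}-\E_{U_n}[S]<r$, where $r\sim\Unif(R/4,3R/4)$.

\begin{proposition}
There is a constant $C'$ such that this tester solves $(n,\eps,\rho)$-replicable uniformity testing for all $m\ge C'(\sqrt n\,\eps^{-2}\rho^{-1}+\eps^{-2}\rho^{-2})$ and all $m_0\ge1$.
\end{proposition}

We use two textbook facts. The first is the Efron--Stein inequality \cite[Theorem 3.1]{BLM13}: if $F$ is a function of independent samples and $F_t$ does not depend on the $t$-th one, then $\Var(F)\le\sum_t\E[(F-F_t)^2]$. It is applied in a similar way in \cite{DGKLY25}. The second is that, for $0\le j\le N$ and $0<x<1$,
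\begin{equation}\label{eq:local}
\Pr[\Bin(N,x)=j]\ge\frac1{\sqrt{8(j+1)}}\exp\Big(-\frac{(j-Nx)^2}{Nx(1-x)}\Big).
\end{equation}
This is the entropy lower bound on binomial coefficients \cite[Lemma 4.7.1]{Ash65} combined with $\mathrm{KL}\le\chi^2$.

\begin{proof}
\emph{Mean.} As in \cite{DGPP18}, we use convexity. Let $\phi(x)=\E[(\lambda-\Bin(m,x))_+]$. Differentiating twice gives
\[
\phi''(x)=m(m-1)\,\E\big[(1-|B+1-\lambda|)_+\big]\ge0,\qquad B\sim\Bin(m-2,x).
\]
Let $(1-\delta)/n\le x\le1/n$. If $\lambda\le1$, the expectation is $\lambda\Pr[B=0]\ge\lambda/4$. If $\lambda>1$, it is a convex combination of values $\Pr[B=j]$ with $\lambda-2<j<\lambda$. Both $j$ and $\E[B]$ lie in $[\lambda-2\sqrt\lambda,\lambda]$, and $\Var(B)\ge\lambda/6$, so these values are $\Omega(\lambda^{-1/2})$ by \eqref{eq:local}. In both cases $\phi''(x)=\Omega(m^2\min(\lambda,\lambda^{-1/2}))$.

Let $\psi$ be $\phi$ minus its tangent line at $1/n$. It is convex and nonnegative, and vanishes at $1/n$. If $d=\dtv(\p,U_n)\ge\eps$, then Jensen's inequality and convexity give
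\[
m\Delta=\sum_i\psi(\p_i)\ge\sum_i\psi\big(\min(\p_i,\tfrac1n)\big)\ge n\,\psi\big(\tfrac{1-d}n\big)\ge\frac{n\eps}\delta\,\psi\big(\tfrac{1-\delta}n\big).
\]
By Taylor's theorem, $\psi(\frac{1-\delta}n)=\Omega(\delta^2\lambda^2\min(\lambda,\lambda^{-1/2}))$. Hence $\Delta=\Omega(\eps\delta\min(\lambda^2,\sqrt\lambda))$, so $C$ exists.

\emph{Variance.} Now let $\p$ be arbitrary. Deleting a sample changes $\sum_i(\lambda-X_i)_+$ by at most $1$, so $\Var(S)\le1/m$. We use this bound when $m>n$.

When $m\le n$, we have $nS=n-m+W$ with $W=\sum_i(X_i-1)_+$. Deleting a sample changes $W$ by $1$ if its value is repeated, and by $0$ otherwise. At most $2W$ samples have repeated values, and $\E_{U_n}[W]\le m^2/(2n)$. Thus $n^2\Var(S)=\Var(W)\le2\E[W]\le m^2/n+2n\Delta$. In both cases, for large enough $C'$,
\[
\frac{\Var(S)}{\max(R,\Delta)^2}=O\Big(\frac n{\eps^4m^2}+\frac1{\eps^2m}\Big)\le\frac{\rho^2}{64}.
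\]

\emph{Conclusion.} At least half of the copies of $S$ are at least as far from $\E[S]$ as their median is. Hence $\E|S_{\rm med}-\E[S]|\le2\sqrt{\Var(S)}$. The density of $r$ is at most twice that of $\Unif(0,R)$. By Lemma~\ref{lem:threshold}, a run departs from the ideal answer ``accept if and only if $\Delta<r$'' with probability at most $2\cdot2\cdot\rho/8=\rho/2$. Correctness and replicability follow as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
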